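# THE CRITICAL DIMENSION FOR VARIATIONAL STABILITY OF PARABOLIC CONTROL SYSTEMS WITH ONE-SIGNED MEMORY

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we determine when the optimal values and trajectory sets of the system $\dot x+Ax=k*(f(t,z,x)u)$ depend continuously on the data. Here $A$ is a symmetric second order elliptic operator on a smooth bounded domain of $\mathbf R^N$, $f$ is bounded and Lipschitz in the state, and $u(t)$ ranges over a ball of $L^p$, $2\le p<\infty$. Let $k$ be a bounded scalar kernel having one sign near the origin, and let $K(t)=\int_0^t|k|$. We prove that continuous dependence holds for all such data if and only if $N\le 2p$ or $\int_0\log^+\log^+(1/K)\,dt=\infty$. In every other case we construct a $C^1$ nonlinearity for which the value of a linear cost jumps under arbitrarily small smooth changes of the initial state. Without memory the exact condition is $N<2p$. So for $L^2$ controls and $k\equiv1$, the Lipschitz version of a stability theorem of Papageorgiou holds precisely up to dimension four.

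## 1. Introduction

In this paper we study the variational stability of the following problem, posed on $T=[0,b]$ and on a bounded domain $Z\subseteq\mathbf R^N$ with smooth boundary:

$$\left\{\begin{array}{l}J(x,u)\to\inf=m\\[1mm] \text{s.t. }\ \dfrac{\partial x}{\partial t}-\operatorname{div}(a(z)\nabla x)=\displaystyle\int_0^tk(t-s)f(s,z,x(s,z))u(s,z)\,ds\\[2mm] x|_{T\times\partial Z}=0,\quad x(0)=x_0,\quad \|u(t)\|_{L^p(Z)}\le r(t)\ \text{a.e.}\end{array}\right\}\qquad(*)$$

Throughout, $2\le p<\infty$ and $k\in L^\infty(T)$ is real valued. We denote by $(*)_0$ the problem without memory, whose right hand side is $f(t,z,x)u$.

For $p=2$, theorem 7.2 of Papageorgiou [8] asserts, in every dimension, that the values $m$ converge when the data converge. That paper also asks when the solution sets of inclusions with memory converge in the Kuratowski sense (remark (2) after its theorem 4.1). Theorem 7.2 is deduced from an abstract result which requires $x\mapsto f(t,\cdot,x)u$ to be Lipschitz on $L^2(Z)$. Since $u$ may be unbounded, this can fail even for smooth $f$. If $f$ is merely continuous, as is allowed in [8], a Peano type example disproves the assertion (section 6). The substantial question is how much of it survives for Lipschitz $f$.

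Put
$$K(t)=\int_0^t|k(s)|\,ds,\qquad \Lambda(k)=\int_0^b\log^+\log^+\frac1{K(t)}\,dt\in[0,\infty].$$
For kernels having one sign near $0$, we show that the values and the trajectory sets of $(*)$ converge for all convergent equi-Lipschitz data if and only if
$$N\le2p\qquad\text{or}\qquad\Lambda(k)=\infty.$$
The second alternative occurs only for extremely flat kernels. For the usual ones, dimension four is the limit of the theorem in [8], and in higher dimensions $L^{N/2}$ is the weakest Lebesgue bound on the controls that restores it. For $(*)_0$ the condition is $N<2p$. Thus at $N=2p$ it is the memory that makes the problem stable.

The positive half rests on uniqueness of the state, and its ingredients are known. For the heat equation with a potential in $L^\infty(T,L^p)$, well-posedness when $p>N/2$ can be found in Brezis-Cazenave [2], and Hirata-Tsutsumi [6] give nonuniqueness results when $p=N/2$. The flat case reduces to a scalar Volterra inequality with a power nonlinearity, for which see Bushell-Okrasiński [3] and the characterization of Mydlarczyk [7]. Other continuous dependence results concern finite dimensional inclusions (Avgerinos-Papageorgiou [1]) or parabolic equations in which the control determines the state ([4], [5]).

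Our main contribution is the negative half, for which nonuniqueness is not enough. A perturbed system might recover a lost trajectory by means of a different control, and concentrated controls can create a nonzero state at any time. So all controls have to be estimated at once. We do this by letting the control act through many small balls that are opened in succession. The idea that small balls have a large capacity relative to their volume is borrowed from the "crushed ice" problem (Rauch-Taylor [10]). We know of no earlier example of a discontinuous value function for such a Lipschitz system, with or without memory.

Section 2 fixes the notation. Section 3 contains the stability theorem. In section 4 we construct the counterexample and obtain the characterization. Section 5 treats systems without memory, and section 6 discusses particular kernels.

## 2. Preliminaries

Let $X=H_0^1(Z)$, $H=L^2(Z)$ and $X^*=H^{-1}(Z)$. We write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_q$ for the norms of $X$, $X^*$ and $L^q$, and $(\cdot,\cdot)$ for the inner product of $H$. For $A=-\operatorname{div}(a\nabla)$ we set $S(t)=e^{-tA}$, and $*$ denotes convolution on $[0,t]$. We abbreviate $f(t,z,x(t,z))$ to $f(x)$.

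A pair $(x,u)$ is *admissible* for $(*)$ if $u$ is measurable, $\|u(t)\|_p\le r(t)$ a.e., and $x\in C(T,H)$ satisfies
$$x=S(\cdot)x_0+S*k*v,\qquad v=f(x)u.$$
Equivalently, $x\in L^2(T,X)$ is a variational solution with $\dot x\in L^2(T,X^*)$. For $(*)_0$, replace $k*v$ by $v$. The set of admissible trajectories is denoted by $P$.

In sections 4 and 5 we will have $A=-\Delta$ and $N\ge4$, and after a translation $0\in Z$. The kernel $G_t$ of $S(t)$ then satisfies
$$0\le G_t(z,z')\le(4\pi t)^{-N/2}e^{-|z-z'|^2/4t}.\tag{2.1}$$
For each compact $Z'\subseteq Z$ there are $c,C>0$ such that (see Zhang [12])
$$G_t(z,z')\ge c\,t^{-N/2}e^{-C|z-z'|^2/t},\qquad z,z'\in Z',\ 0<t\le1.\tag{2.2}$$
In particular, for all sufficiently small $\rho$,
$$G_t(z,z')\ge c\rho^{-N},\qquad z,z'\in[0,2\rho]^N,\quad \rho^2/2\le t\le2\rho^2.\tag{2.3}$$
The time integral of the Gaussian in (2.1) is the Newton kernel $c_N|z-z'|^{2-N}$. If $\mathcal N$ denotes the corresponding potential, every admissible pair for $(*)$ therefore satisfies
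$$x(t)\le S(t)x_0+\|k\|_\infty\,\mathcal N\Big(\int_0^t|v(s)|\,ds\Big).\tag{2.4}$$

Finally, for $s>0$ let $\kappa(s)$ be the length of the interval $\{t\in T:K(t)<s\}$. Then $K(t)\ge s$ implies $t\ge\kappa(s)$. Also $K(\kappa(s))=s$ whenever $\kappa(s)<b$.

**LEMMA 2.1.** *If $\beta>1$, $0<s_1<1$ and $s_{j+1}=s_j^\beta$, then $\sum_j\kappa(s_j)<\infty$ if and only if $\Lambda(k)<\infty$. In that case the sum tends to $0$ as $s_1\to0$.*

*Proof.* Integrating over level sets gives $\Lambda(k)=\int_0^\infty\kappa(\exp(-e^y))\,dy$. The integrand is bounded and nonincreasing. Moreover $s_j=\exp(-e^{y_j})$ with $y_{j+1}-y_j=\log\beta$. Both claims follow by comparing the sum with the integral. Q.E.D.

## 3. Sensitivity analysis

Consider a sequence of problems with data $(A_n,f_n,r_n,x_0^n,J_n)$, values $m_n$ and trajectory sets $P_n$. The kernel $k$ and the exponent $p$ are fixed. Our hypotheses are as follows.

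$H(A)$: $A_n=-\operatorname{div}(a_n\nabla)$ and $A=-\operatorname{div}(a\nabla)$, where
1. $a_n(z)$, $a(z)$ are measurable symmetric matrices with eigenvalues in a fixed compact subset of $(0,\infty)$,
2. $A_n$ G-converges to $A$, i.e. $A_n^{-1}g\to A^{-1}g$ weakly in $X$ for all $g\in X^*$.

$H(f)$: $f_n,f:T\times Z\times\mathbf R\to\mathbf R$ are measurable in $(t,z)$, and
1. they are bounded and Lipschitz in the last variable, with constants independent of $n,t,z$,
2. $f_n\to f$ pointwise.

$H(r)$: the $r_n\ge0$ are measurable and uniformly bounded, $r_n\to r$ a.e., and $x_0^n\to x_0$ in $H$.

$H(J)$: $J_n,J:L^2(T,H)^2\to\mathbf R$ are bounded on bounded sets, and whenever $x_n\to x$ strongly,
1. $\varliminf J_n(x_n,u_n)\ge J(x,u)$ if $u_n\to u$ weakly,
2. $\lim J_n(x_n,u_n)=J(x,u)$ if $u_n\to u$ strongly.

The convex, quadratically bounded, convergent integrands of [8] give costs satisfying $H(J)$, by Salvadori [11] and Vitali's theorem. A fixed continuous linear cost clearly satisfies it too.

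**PROPOSITION 3.1.** *Let $A$, $f$ satisfy $H(A)(1)$, $H(f)(1)$, and let $x_0\in H$, $u\in L^\infty(T,L^p)$. If $N\le2p$ or $\Lambda(k)=\infty$, then the state equation of $(*)$ has exactly one solution. The same is true for $(*)_0$ if $N<2p$.*

*Proof.* The semigroup is compact, so $g\mapsto S*g$ is compact from $L^2(T,H)$ into $C(T,H)$. As $f$ is bounded, Schauder's theorem gives existence.

Let $x_1,x_2$ be two solutions. Put $y=x_1-x_2$ and $g=(f(x_1)-f(x_2))u$, so that $|g|\le C\min(|y|,1)|u|$. For $(*)$ the energy estimate reads
$$\max_{s\le t}\|y(s)\|_2^2+\int_0^t\|y\|^2\,ds\le C\int_0^t\|k*g\|_*^2\,ds.\tag{3.1}$$

Suppose $N\le2p$. Then $X\hookrightarrow L^{2p'}$, where $p'=p/(p-1)$, and Hölder's inequality gives $\|g\|_*\le C\|y\|$. By (3.1), the function $E(t)=\int_0^t\|y\|^2ds$ satisfies $E(t)\le C\int_0^tE\,ds$. Hence $y=0$.

Suppose $N>2p$ and $\Lambda(k)=\infty$. Now
$$\|g\|_*\le C\|g\|_{2N/(N+2)}\le C\|u\|_2\,\|\min(|y|,1)\|_N\le C\|y\|_2^{2/N}.$$
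Let $Y(t)=\max_{s\le t}\|y(s)\|_2$. Since $|k|*Y^{2/N}$ is nondecreasing, (3.1) gives $Y\le C|k|*Y^{2/N}$. This is the inequality studied in [7], and we include the short argument that we need.

If $Y(b)>0$, take $0<s_1<\min(1,Y(b))$ and $s_{j+1}=s_j^N$. Let $t_j$ be the first time at which $Y=s_j$. Splitting the convolution at $t_{j+1}$, we get
$$s_j\le CK(b)s_j^2+CK(t_j-t_{j+1})s_j^{2/N}.$$
For large $j$ this forces $K(t_j-t_{j+1})\ge s_j$, and so $\kappa(s_j)\le t_j-t_{j+1}$. Then $\sum\kappa(s_j)<\infty$, contrary to lemma 2.1.

Finally consider $(*)_0$ with $N<2p$. The embedding $X\hookrightarrow L^{2p'}$ is compact, so $(g,y)\le C\|y\|_{2p'}^2\le\varepsilon\|y\|^2+C_\varepsilon\|y\|_2^2$ for every $\varepsilon>0$. The energy identity and Gronwall's inequality give $y=0$. Q.E.D.

**THEOREM 3.2.** *If hypotheses $H(A)$, $H(f)$, $H(r)$, $H(J)$ hold, and $N\le2p$ or $\Lambda(k)=\infty$, then for problem $(*)$ we have $m_n\to m$, and $P_n\to P$ in the Hausdorff metric of $C(T,H)$. The same is true for $(*)_0$ if $N<2p$.*

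*Proof.* If $g_n\to g$ weakly in $H$, then $g_n\to g$ in $X^*$, and so $A_n^{-1}g_n-A^{-1}g_n\to0$ in $H$. Thus $A_n^{-1}\to A^{-1}$ in $\mathcal L(H)$. By the functional calculus, $S_n(t)=e^{-tA_n}\to S(t)$ in norm for every $t>0$, and hence $\int_0^b\|S_n-S\|_{\mathcal L(H)}\,dt\to0$. By the Trotter-Kato theorem [9], $S_n(\cdot)x_0^n\to S(\cdot)x_0$ in $C(T,H)$.

Let $(x_n,u_n)$ be admissible for the $n$-th problem. Both $u_n$ and $v_n=f_n(x_n)u_n$ are bounded in $L^\infty(T,L^p)$. Along a subsequence they converge weakly in $L^p(T\times Z)$, say to $u$ and $v$. The preceding paragraph and the compactness of $g\mapsto S*g$ show that
$$x_n\to x=S(\cdot)x_0+S*k*v\quad\text{in }C(T,H).$$
By $H(f)$, $f_n(x_n)\to f(x)$ in $L^2(T\times Z)$, so $v=f(x)u$. Weak lower semicontinuity gives $\int_D\|u\|_p^p\,dt\le\int_Dr^p\,dt$ for every measurable $D\subseteq T$. Hence $(x,u)$ is admissible.

This argument applies to every subsequence, so $\varliminf m_n\ge m$ and $\sup_{y\in P_n}\operatorname{dist}(y,P)\to0$. Applied to constant data, it also shows that $P$ is compact.

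Conversely, let $(x,u)$ be admissible for the limit problem. Set $u_n=(r_n/r)u$ where $r>0$, and $u_n=0$ elsewhere. Then $u_n$ satisfies the $n$-th constraint and $u_n\to u$ in $L^2(T,H)$. By the above and by uniqueness, the corresponding trajectories converge to $x$. Therefore $\varlimsup m_n\le m$ and $\operatorname{dist}(x,P_n)\to0$. The last convergence is uniform on the compact set $P$.

The proof for $(*)_0$ is identical. Q.E.D.

## 4. A discontinuous value function

From now on $A=-\Delta$ and $r\equiv1$, and $m(x_0)$ denotes the value as a function of the initial state. Our hypothesis on the kernel is the following.

$H(k)$: for some $0<b_0\le\min(b,1)$, either $k\ge0$ a.e. on $(0,b_0)$ or $k\le0$ a.e. on $(0,b_0)$.

Let $\varphi>0$ be a first Dirichlet eigenfunction, with eigenvalue $\lambda$. The cost will be
$$J(x,u)=-\Phi(x),\qquad\Phi(x)=\int_0^{b_0}(x(t),\varphi)\,dt.$$

**THEOREM 4.1.** *Suppose that $H(k)$ holds, $N>2p$ and $\Lambda(k)<\infty$. Let $0<\varepsilon<1$ and let $d$ be an integer with $1\le d<N/p-1$. Then there is $f\in C^d(\mathbf R^{N+2})$, all of whose derivatives of orders $0,\dots,d$ are bounded by $\varepsilon$, such that for problem $(*)$*
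$$m(0)<0,\qquad m(x_0)\ge\varepsilon\,m(0)\quad\text{for every }x_0\in H\text{ with }x_0\le0,\ x_0\ne0.$$

The construction is a cascade of stages accumulating at $(t,z)=(0,0)$. Stage $j$ works only where the state exceeds a threshold $\rho_j$, and when it works it lifts the state above the threshold of stage $j-1$. A negative initial state switches off the earliest stages. The main point is that no control can then restart the cascade.

*Proof.* Replacing $(k,u)$ by $(-k,-u)$ if necessary, assume $k\ge0$ on $(0,b_0)$. Note that $N\ge5$. Fix $0<\delta\le1/(N(N+4))$ so small that
$$\gamma:=N-1-(N+1)\delta+(1+(N+4)\delta)(N/p-N-d)>0.$$
This is possible because $\gamma\to N/p-1-d$ as $\delta\to0$.

The construction depends on a number $\rho_0>0$, which will be taken small enough for finitely many requirements. The constants $c,C,c_0,C_1$ do not depend on $\rho_0$, on the indices, on $x_0$ or on the control.

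**Step 1: the scales.** For $j\ge1$ define $\rho_j$ by $\rho_{j-1}=\rho_j^{1-\delta}$, and set
$$\nu_j=\lceil\rho_j^{-(N+4)\delta}\rceil,\quad M_j=\nu_j^N,\quad\sigma_j=\frac{\rho_j}{4\nu_j},\quad w_j=\rho_j^{N-1-(N+1)\delta},\quad h_j=w_j\sigma_j^{N/p-N}.$$
For small $\rho_0$ we have $\rho_{j+1}\le\rho_j/4$.

Divide $Q_j=[\rho_j,2\rho_j]^N$ into $M_j$ equal cubes with centers $z_{ji}$. Let $B_{ji}$ be the ball with center $z_{ji}$ and radius $\sigma_j$. For $z\in B_{ji}$ and every $j'\ge1$,
$$\sum_{i':\,(j',i')\ne(j,i)}\operatorname{dist}(z,B_{j'i'})^{2-N}\le CM_{j'}\rho_{j'}^{2-N}.\tag{4.1}$$
Indeed, if $j'\ne j$, all these distances are at least $\rho_{j'}/2$. If $j'=j$, each distance is at least $|z_{ji}-z_{ji'}|/2$, so the sum is at most
$$C\sigma_j^{2-N}\sum_{n=1}^{\nu_j}n^{N-1}n^{2-N}\le C\sigma_j^{2-N}\nu_j^2\le CM_j\rho_j^{2-N}.$$

Next set
$$\tau_j=\kappa(\rho_j^\delta)+|\log\rho_j|^{-1/2},\qquad t_j=\sum_{i>j}\tau_i\ \ (j\ge0),\qquad t_{-1}=2t_0,\quad t_{-2}=3t_0.$$
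By lemma 2.1, $t_0$ is finite and tends to $0$ with $\rho_0$. So we may assume that $4t_0\le b_0$ and that for all $j\ge1$,
$$\tau_j\ge\kappa(\rho_j^\delta)+2\rho_{j-1}^2,\qquad\tau_j\ge\rho_j^\delta.\tag{4.2}$$

**Step 2: the nonlinearity.** Choose smooth functions with values in $[0,1]$ as follows:

- $\theta=0$ on $(-\infty,1]$ and $\theta=1$ on $[2,\infty)$;
- $\chi=1$ on $[-1,0]$ and $\chi=0$ outside $(-2,1)$;
- $\psi(z)=1$ for $|z|\le1/2$ and $\psi(z)=0$ for $|z|\ge1$;
- $\zeta_j=1$ on $[t_j,t_{j-2}]$ and $\zeta_j=0$ outside $(t_{j+1},t_{j-3})$.

By (4.2), both transition intervals of $\zeta_j$ have length at least $\rho_j$. So we can arrange that $|\zeta_j^{(n)}|\le C\rho_j^{-n}$ for $n\le d$. Define
$$f(t,z,\xi)=\sum_{j\ge1}h_j\,\zeta_j(t)\,\theta\Big(\frac\xi{\rho_j}\Big)\sum_{i=1}^{M_j}\chi(M_jt-i)\,\psi\Big(\frac{z-z_{ji}}{\sigma_j}\Big).$$
The balls are disjoint and $M_j\le C\rho_j^{-1}\le C\sigma_j^{-1}$. Hence the $j$-th term has $C^d$ norm at most $Ch_j\sigma_j^{-d}\le C\rho_j^\gamma$. The series therefore converges in $C^d$, with norm at most $\varepsilon$ when $\rho_0$ is small.

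**Step 3: a trajectory starting from rest.** Let $B'_{ji}$ be the ball with center $z_{ji}$ and radius $\sigma_j/2$. Put
$$u_j(t)=\tfrac12|B'_{ji}|^{-1/p}\,1_{B'_{ji}}\quad\text{for }t\in[t_j,t_{j-2})\cap\Big[\frac{i-1}{M_j},\frac i{M_j}\Big),$$
and $u_j(t)=0$ for $t\notin[t_j,t_{j-2})$. At most two of the $u_j$ are nonzero at any time, so $u^*=\sum u_j$ satisfies the constraint. Moreover $\int_Zh_ju_j(t)\,dz=c_0w_j$ for $t\in[t_j,t_{j-2})$.

Let $v^*=\sum h_ju_j$ and $x^*=S*k*v^*$. We claim that for $j\ge1$,
$$x^*\ge2\rho_{j-1}\quad\text{on }[t_{j-1},t_{j-2}]\times[0,2\rho_{j-1}]^N.\tag{4.3}$$
Take $(t,z)$ in this set and $s\in[\rho_{j-1}^2,2\rho_{j-1}^2]$. By (4.2), $t_j+\kappa(\rho_j^\delta)\le t-s\le t_{j-2}$. So the function $(k*h_ju_j)(t-s)$, which is supported in $Q_j$, has integral
$$c_0w_jK(t-s-t_j)\ge c_0w_j\rho_j^\delta.$$
All contributions to $x^*(t)$ are nonnegative. Using (2.3) and integrating over these $s$, we get
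$$x^*(t,z)\ge c\rho_{j-1}^{2-N}w_j\rho_j^\delta=c\rho_j^{1-2\delta}=c\rho_j^{-\delta}\rho_{j-1}.$$
This proves (4.3) for small $\rho_0$.

Applying (4.3) with the indices $j+1$ and $j$, we see that $x^*\ge2\rho_j$ on $[t_j,t_{j-2}]\times Q_j$. Hence $f(x^*)=h_j$ wherever $u_j\ne0$, and so $f(x^*)u^*=v^*$. Thus $(x^*,u^*)$ is admissible with initial state $0$.

**Step 4: all trajectories starting from a negative state.** Let $x_0\le0$, $x_0\ne0$. Let $(x,u)$ be any admissible pair and $v=f(x)u$. We shall prove that
$$\|v\|_{L^1(T\times Z)}\le C\rho_1^{N-1+5\delta}.\tag{4.4}$$
Define
$$V_{ji}(t)=1_{B_{ji}}\int_0^t|v(s)|\,ds,\qquad\mu_j(t)=M_j\rho_j^{2-N}\max_i\|V_{ji}(t)\|_1.$$
Each $\mu_j$ is continuous and nondecreasing, and vanishes on $[0,t_{j+1}]$.

On $B_{ji}$ we have $0\le f\le h_j$, and $f$ vanishes outside a time interval of length $3/M_j$. So the inequalities of Minkowski and Hölder give
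$$\|V_{ji}(t)\|_2\le Cw_jM_j^{-1}\sigma_j^{-N/2},\qquad\mu_j(t)\le Cw_j\rho_j^{2-N}\le\rho_j^{3/4}.\tag{4.5}$$
In the last inequality we used $(N+1)\delta<1/4$.

If $s<t_{j-3}$, then $\mu_{j'}(s)=0$ for $j'<j-3$. By (2.4) and (4.1), for such $s$ we have, a.e. on $B_{ji}$,
$$x(s)\le S(s)x_0+E_j(s)+\|k\|_\infty\mathcal NV_{ji}(s),\qquad E_j(s):=C_1\!\!\sum_{j'\ge\max(1,j-3)}\!\!\mu_{j'}(s).\tag{4.6}$$
Call stage $j$ *quiet up to time $t$* if $S(s)x_0+E_j(s)\le\rho_j/2$ on $Q_j$ for every $s\le t$ lying in $(t_{j+1},t_{j-3})$. The key estimate is
$$\text{stage }j\text{ is quiet up to time }t\ \Longrightarrow\ \mu_j(t)\le\tfrac12\rho_j^{1+5\delta}.\tag{4.7}$$

To prove it, note that $v(s,z)\ne0$ with $z\in B_{ji}$ requires $s\in(t_{j+1},t_{j-3})$ and $x(s,z)>\rho_j$. So (4.6) shows that $\|k\|_\infty\mathcal NV_{ji}(t)\ge\rho_j/2$ a.e. on the set where $V_{ji}(t)>0$. The Newton kernel has integral $C\sigma_j^2$ over a ball of radius $2\sigma_j$ about its pole. Hence, by Young's inequality and (4.5),
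$$\|V_{ji}(t)\|_1\le\frac C{\rho_j}\int V_{ji}(t)\,\mathcal NV_{ji}(t)\,dz\le\frac{C\sigma_j^2}{\rho_j}\|V_{ji}(t)\|_2^2\le\frac{Cw_j^2\sigma_j^{2-N}}{\rho_jM_j^2}.$$
Multiplying by $M_j\rho_j^{2-N}$, we obtain
$$\mu_j(t)\le C\rho_j^{1-2(N+1)\delta}\nu_j^{-2}\le C\rho_j^{1+6\delta}.$$
This gives (4.7) for small $\rho_0$.

Next we show that all but finitely many stages are always quiet. Choose a compact $Z'\subseteq Z$ which contains all the $Q_j$ and satisfies $\int_{Z'}|x_0|\,dz>0$. By (2.2) there are $c',C'>0$, depending on $x_0$, such that $S(s)x_0\le-c'e^{-C'/s}$ on $Z'$ for $0<s\le1$. For $s>t_{j+1}$ we have
$$1/s\le1/\tau_{j+2}\le|\log\rho_{j+2}|^{1/2}\le2|\log\rho_j|^{1/2}.$$
So there is $j_0=j_0(x_0)\ge2$ such that $S(s)x_0\le-\rho_j^{1/4}$ on $Q_j$ whenever $j\ge j_0$ and $s\in(t_{j+1},t_{j-3})$.

On the other hand,
$$\rho_{\max(1,j-3)}\le\rho_j^{1-3\delta}.\tag{4.8}$$
So (4.5) gives $E_j\le C\rho_j^{3(1-3\delta)/4}\le\rho_j^{1/4}$. Thus every stage $j\ge j_0$ is quiet up to time $b$, and the conclusion of (4.7) holds for it on all of $T$.

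For the remaining stages, consider the continuous function
$$R(t)=\max_{1\le j<j_0}\mu_j(t)\rho_j^{-1-5\delta}.$$
Suppose $R(t)\le1$. Then $\mu_j(t)\le\rho_j^{1+5\delta}$ for all $j\ge1$. By (4.8) and since $\delta<1/15$,
$$E_j(t)\le C\rho_j^{(1-3\delta)(1+5\delta)}\le C\rho_j^{1+\delta}\le\rho_j/2.$$
Since $S(s)x_0\le0$, every stage is quiet up to time $t$, and (4.7) yields $R(t)\le1/2$. So $R$ takes no value in $(1/2,1]$. As $R(0)=0$, we have $R\le1/2$ on $T$. Finally $\|v\|_{L^1(T\times Z)}\le\sum_j\rho_j^{N-2}\mu_j(b)$, and (4.4) follows.

**Step 5: the values.** Testing the equation with $\varphi$, we find that for any admissible pair
$$\Phi(x)=(x_0,\varphi)\int_0^{b_0}e^{-\lambda t}dt+\int_0^{b_0}q(s)(v(s),\varphi)\,ds,\tag{4.9}$$
where $q(s)=\int_0^{b_0-s}(k*e^{-\lambda\,\cdot})(t)\,dt$. The weight $q$ is bounded and nonnegative. Since $\Lambda(k)<\infty$, we have $K(t)>0$ for $t>0$, and so $q\ge c$ on $[0,b_0/2]$.

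For $x^*$, keep only the contribution of stage $1$ during $[t_1,t_0]$. By (4.2),
$$\Phi(x^*)\ge cw_1\tau_1\ge c\rho_1^{N-1}.$$
For the pairs of step 4, (4.4) and (4.9) give $\Phi(x)\le C\rho_1^{N-1+5\delta}\le\varepsilon\Phi(x^*)$, provided $\rho_0$ is small. Hence $m(0)\le-\Phi(x^*)<0$ and $m(x_0)\ge-\varepsilon\Phi(x^*)\ge\varepsilon m(0)$. Q.E.D.

**THEOREM 4.2.** *If $H(k)$ holds, then the following are equivalent for problem $(*)$:*

1. *$m_n\to m$ for all data satisfying $H(A)$, $H(f)$, $H(r)$, $H(J)$;*
2. *$P_n\to P$ in the Kuratowski sense in $C(T,H)$ for all such data;*
3. *$N\le2p$ or $\Lambda(k)=\infty$.*

*Proof.* By theorem 3.2, (3) implies (1) and (2). If (3) fails, apply theorem 4.1 with $d=1$. Take $x_0^n=-\varphi/n$ and keep all other data fixed. Then $m_n\ge\varepsilon m>m$, so (1) fails. Also $\Phi\le\varepsilon\Phi(x^*)$ on every $P_n$. Hence $x^*\in P$ is not a limit of points of $P_n$, and (2) fails. Q.E.D.

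*Remark.* The example also has a Lavrentiev gap. Since $f(t,z,0)=0$, proposition 3.1 shows that for $x_0=0$ every control in $L^\infty(T,L^{N/2})$ produces only the zero trajectory. So the infimum over bounded controls is $0$, although $m(0)<0$.

## 5. Systems without memory

Without memory, a self-similar form of the construction works already at $N=2p$. We keep $A=-\Delta$, $r\equiv1$ and $J=-\Phi$, with $b_0=\min(b,1)$.

**THEOREM 5.1.** *If $N\ge2p$ and $0<\varepsilon<1$, then there is $f$ satisfying $H(f)(1)$ such that for problem $(*)_0$ we have $m(0)<0$ and $m(-\varphi/n)\ge\varepsilon m(0)$ for all $n\ge1$. Consequently, for $(*)_0$ each of the statements (1), (2) of theorem 4.2 is equivalent to $N<2p$.*

*Proof.* Fix $\rho_0$ so small that $4\rho_0^2\le b_0$ and (2.3) holds for $\rho\le\rho_0$. Let $\nu\ge2$ be an integer, to be chosen large. The constants below do not depend on $\nu$, $j$ or $n$.

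For $j\ge0$ put $\rho_j=2^{-j}\rho_0$. Place $\nu^N$ balls of radius $\sigma_j=\rho_j/(4\nu)$ in $Q_j=[\rho_j,2\rho_j]^N$ as before. Divide $[\rho_j^2,2\rho_j^2)$ into $\nu^{N+2}$ intervals of length $\ell_j=\rho_j^2\nu^{-N-2}$, and assign the balls to these intervals cyclically. Call the resulting products $D=I\times B$ the *cells* of stage $j$. Distinct cells have disjoint time intervals.

Set $h_j=L\rho_j^{N-1}\sigma_j^{N/p-N}$, with $L$ to be fixed. Let $f(t,z,\xi)=h_j\theta(\xi/\rho_j)$ on the cells of stage $j$, and $f=0$ off the cells. The ratio
$$h_j/\rho_j=L(4\nu)^{N-N/p}\rho_j^{N/p-2}$$
is bounded in $j$, so $H(f)(1)$ holds.

Let $u^*=|B|^{-1/p}$ and $v^*=h_ju^*$ on each cell $I\times B$ of stage $j$, and let both vanish off the cells. The integral of $v^*$ over stage $j$ is $cL\rho_j^{N+1}$. By (2.3), the contribution of stage $j+1$ alone gives $x^*:=S*v^*\ge cL\rho_j$ on the cells of stage $j$. Fix $L$, independently of $\nu$, so that this is at least $2\rho_j$. Then $(x^*,u^*)$ is admissible with initial state $0$. Formula (4.9) now holds with $q(s)=\int_0^{b_0-s}e^{-\lambda t}dt$, and it gives $\Phi(x^*)\ge c$.

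Now let $(x,u)$ be admissible with $x_0=-\varphi/n$, and let $v=f(x)u$. For a cell $D=I\times B$ of stage $j$ put
$$\alpha(D)=\nu^{N+2}\rho_j^{-N-1}\int_D|v|\,dz\,dt.$$
By Hölder's inequality, $\alpha(D)\le C$, and $\|v(t)\|_2\le\beta_j:=C\rho_j^{N-1}\sigma_j^{-N/2}$ for a.e. $t\in I$. Let $\bar\alpha(D)$ be the supremum of $\alpha$ over the cells that precede $D$ in time. We claim that on $D$,
$$x(t)\le S(t)x_0+C_2\rho_j\bar\alpha(D)+y(t),\qquad y(t)=\int_{I\cap[0,t]}S(t-s)|v(s)|\,ds.\tag{5.1}$$

By (2.1), $G_t(z,z')\le C(\sqrt t+|z-z'|)^{-N}$. The stages $j'>j$ precede $D$ by a time of at least $\rho_j^2/2$, and the integral of $|v|$ over them is at most $\rho_j^{N+1}\bar\alpha(D)$. So they contribute at most $C\rho_j\bar\alpha(D)$.

Within stage $j$, each ball recurs with period $\nu^N\ell_j=16\sigma_j^2$. Fix a point of $D$ and use the parabolic distance $\sqrt{|t-s|}+|z-z'|$. The other cells of the stage lie at distances between $2\sigma_j$ and $C\nu\sigma_j$. For $R\ge1$, at most $CR^{N+2}$ of them lie within distance $R\sigma_j$. Summing over dyadic $R$, we see that those preceding $D$ contribute at most
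$$C\sigma_j^{-N}\nu^2\cdot\rho_j^{N+1}\nu^{-N-2}\bar\alpha(D)\le C\rho_j\bar\alpha(D).$$
This proves (5.1).

Call $D$ *quiet* if the first two terms on the right of (5.1) add up to at most $\rho_j/2$ on $D$. In that case $y\ge\rho_j/2$ a.e. on the part of $D$ where $v\ne0$. Since $\|y(t)\|_2\le\ell_j\beta_j$,
$$\int_D|v|\le\frac2{\rho_j}\int_D|v|\,y\le\frac{2\ell_j^2\beta_j^2}{\rho_j}\le C_3\rho_j^{N+1}\nu^{-N-4}.$$
So $\alpha(D)\le C_3\nu^{-2}$ for every quiet cell.

We have $S(t)x_0\le-c/n$ on all the cells, and $\bar\alpha\le C$. Hence all cells with $j$ sufficiently large are quiet. If $C_2C_3\nu^{-2}\le1/2$, induction in order of time shows that the finitely many remaining cells are quiet as well. Therefore $\|v\|_{L^1(T\times Z)}\le C\nu^{-2}$, and $\Phi(x)\le C\nu^{-2}\le\varepsilon\Phi(x^*)$ for large $\nu$. The conclusions now follow as in theorems 4.1 and 4.2. Q.E.D.

## 6. Examples

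(a) Let $p=2$, as in [8], and let $k$ be continuous at $0$ with $k(0)\ne0$. Then $H(k)$ holds and $\Lambda(k)<\infty$. So $(*)$ is stable for all data as in section 3 exactly when $N\le4$, whereas $(*)_0$ is stable exactly when $N\le3$. The same threshold holds for $k(t)=t^\alpha$ and $k(t)=\exp(-t^{-\alpha})$, $\alpha>0$.

(b) Let $k(t)=\exp(-\exp(t^{-\alpha}))$, $\alpha>0$. Since $\frac t2k(\frac t2)\le K(t)\le tk(t)$, we have $\Lambda(k)=\infty$ if and only if $\alpha\ge1$. So stability holds in every dimension when $\alpha\ge1$, and exactly for $N\le2p$ when $\alpha<1$.

(c) The common Lipschitz constant in $H(f)$ cannot be omitted in low dimensions. Let $N\le4$, $p=2$, $k\equiv1$, $x_0=0$, $J=-\Phi$, and
$$f(\xi)=\min(\sqrt{|\xi|},1),\qquad f_n(\xi)=\min(f(\xi),n|\xi|).$$
By proposition 3.1, $P_n=\{0\}$ and $m_n=0$. However, $x=t^4\varphi$ solves the limit equation with the bounded control $u=(12t^2+4\lambda t^3)\varphi/f(x)$. So $m<0$ if $r_n=r$ is a large enough constant.

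*Remark.* Our counterexamples use nonlinearities that depend on $(t,z)$ and have limited smoothness. We do not know whether instability can occur for an autonomous Lipschitz $f$, or for an $f$ with bounded derivatives of all orders. Theorem 3.2 needs no sign condition on $k$, but when $N>2p$ and $\Lambda(k)<\infty$ we have not treated kernels that change sign in every neighborhood of $0$.
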